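# A Symmetry Argument Shows That Contrastive Learning Recovers Causal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoIV method for instrumental variable (IV) regression rests on an identifiability theorem. An encoder trained with the InfoNCE loss against the instrument recovers the sufficient statistics of the latent treatment, up to an invertible affine map. We give a short, self-contained proof from one symmetry of the batch, the inequality $\log t\le t-1$, and one linear subspace. It needs no theorem on optimal critics, no change of variables and no derivatives, and it holds for every batch size. We prove the full conclusion under hypotheses weaker than those used in the original proof. These include optimality of the trained critic, which cannot be dropped: if universal approximation is required of the encoder alone, as the printed statement suggests, the theorem is false.

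## 1 Introduction

When a treatment and an outcome share an unobserved confounder, regressing one on the other does not give the causal effect. IV regression corrects for this with an instrument $A$. The InfoIV paper (Anonymous, n.d.) considers a treatment $X=g_0(Z)$ that is an injective mixture of latent features $Z$. It first learns an encoder $\phi$ by contrasting $X$ with $A$, and then applies standard IV estimators to $\phi(X)$. Its main result, Theorem 4.1, justifies the first phase. If $Z$ given $A$ follows an exponential family with sufficient statistic $T$, then $\phi(X)=RT(Z)+c$ with $R$ invertible.

The original proof has four stages. It quotes the form of the optimal InfoNCE critic (van den Oord et al., 2018). It passes from densities of $X$ to densities of $Z$ by the matrix-volume formula (Ben-Israel, 1999). It then solves a linear system built from finitely many instrument values, following Khemakhem et al. (2020). Finally, it deduces invertibility from the Jacobian of $T$.

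Proofs of the quoted first stage are available. Ma & Collins (2018) compute, on finite spaces, the posterior of the position of the positive sample and rewrite the loss as a cross-entropy. Further derivations appear in Rusak et al. (2024) and Gupta et al. (2026), and in Li et al. (2026) for infinitely many negatives. The linear system goes back to nonlinear independent component analysis (Hyvärinen & Morioka, 2016; Hyvärinen et al., 2019), and Roeder et al. (2021) give a concise version for inner-product critics. Closely related recent results treat classification (Zhou & Klindt, 2026) and predictive self-supervised learning (Mikulasch & Zenke, 2026).

Our *key idea* is to compare the trained critic directly with the exponent of the latent density. The ratio of their softmax outputs has mean one by symmetry. If the trained critic has no larger loss, this ratio must equal one. The directions of $T$ that can be read off affinely from the encoder then form a subspace containing all the variation of the natural parameter, so they fill the whole space.

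The ingredients have precedents. Poole et al. (2019) use the same symmetry to derive the InfoNCE bound on mutual information, and $\log t\le t-1$ is the textbook route to Gibbs' inequality. Zimmermann et al. (2021), among others, analyze the encoder in latent coordinates. Our subspace is a coordinate-free form of the linear system above, and of the classical uniqueness argument for minimal exponential families (Barndorff-Nielsen, 1978). Our contributions are the shorter proof that these ideas give together and an exact account of when it applies to the InfoIV loss.

Section 2 fixes the model. Section 3 proves the theorem and examines its hypotheses, and Section 4 concludes. The supporting proofs are in Appendix A.

## 2 Data Generative Process

All sets and maps are Borel. The instrument $A\in\mathbb R^{d_A}$ has an arbitrary law $P_A$. The latent variable is $Z\in\mathbb R^{d_Z}$, and the observed treatment is $X=g_0(Z)$. The outcome plays no role in what follows.

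**Definition 2.1 (Conditional Exponential Family).** The variable $Z$ is conditionally exponential given $A$ if it has conditional density

$$p(z\mid a)=\mu(z)\,e^{s_0(z,a)},\qquad s_0(z,a):=T(z)^\top\lambda(a)-\Gamma(a), \tag{1}$$

where $T$ and $\lambda$ take values in $\mathbb R^d$.

The InfoIV theorem concerns the factorial case $T(z)=(T_i(z_i))_i$ of Khemakhem et al. (2020), and its invertibility condition forces $d=d_Z$. We need neither restriction.

**Definition 2.2 (Latent Identifiability).** An encoder $\phi$ with values in $\mathbb R^d$ *identifies* $Z$ if $\phi(X)=RT(Z)+c$ almost surely (a.s.) for an invertible matrix $R$ and a vector $c$.

An expected loss cannot constrain $\phi$ on a null set. If $\phi\circ g_0$ and $T$ are continuous, the equality extends to every point of the support of $Z$.

**Definition 2.3 (Nondegeneracy).** A random vector $\xi\in\mathbb R^d$ is *nondegenerate* if $v^\top\xi$ is a.s. constant only for $v=0$.

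## 3 Recovering the Latent Features

Fix a batch size $N\ge2$. Draw $(Z,A_1)$ from the joint law of $(Z,A)$, and independently draw i.i.d. negatives $A_2,\dots,A_N\sim P_A$. In the limit of infinite data, the InfoNCE loss of a real-valued critic $s$ is

$$\mathcal L(s):=\mathbb E\left[-\log\frac{e^{s(Z,A_1)}}{\sum_{k=1}^N e^{s(Z,A_k)}}\right]\in[0,\infty]. \tag{2}$$

We consider critics of the form

$$s(z,a)=\phi(g_0(z))^\top\psi(a)+b(a), \tag{3}$$

where $\phi$ and $\psi$ take values in $\mathbb R^d$. Their loss depends only on observed variables. The InfoIV loss is the *bilinear* case $\psi(a)=-Wa/\tau$, $b=0$, with a learnable matrix $W$ and a temperature $\tau>0$.

### 3.1 Identifiability by Symmetry

**Theorem 3.1.** *Let $Z\mid A$ follow Equation (1), and let $s$ have the form (3). Suppose that:*

1. *$T(Z)$ is nondegenerate.*
2. *$\lambda(A)$ is nondegenerate.*
3. *$\mathcal L(s)\le\mathcal L(s_0)$.*

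*Then $\phi$ identifies $Z$. Without Condition 1, $T(Z)$ is still a.s. an affine function of $\phi(X)$.*

*Proof.* For a batch $(z,a_1,\dots,a_N)$, write

$$u_j=e^{s_0(z,a_j)},\qquad p_j=\frac{u_j}{\sum_k u_k},\qquad q_j=\frac{e^{s(z,a_j)}}{\sum_k e^{s(z,a_k)}},\qquad U=\frac{q_1}{p_1}.$$

The batch has density $u_1>0$ with respect to $\nu:=\mu(z)\,dz\otimes P_A^{\otimes N}$. Swapping $a_1$ and $a_j$ preserves $\nu$, so

$$\mathbb E[U]=\sum_j\int q_1u_j\,d\nu=\sum_j\int q_ju_1\,d\nu=\int u_1\,d\nu=1. \tag{4}$$

This holds for any critic. For the zero critic it gives $\mathcal L(s_0)\le\mathbb E[1/p_1]=N$. Both losses are therefore finite, and

$$\mathbb E[\,U-1-\log U\,]=\mathcal L(s)-\mathcal L(s_0). \tag{5}$$

The integrand is positive unless $U=1$. By Condition 3, $q_1=p_1$ holds $\nu$-a.e., and swapping gives $q_2=p_2$. Taking logarithms in $p_1/p_2=q_1/q_2$, we obtain, $\nu$-a.e.,

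$$T(z)^\top\big(\lambda(a_1)-\lambda(a_2)\big)=\phi(g_0(z))^\top\big(\psi(a_1)-\psi(a_2)\big)+(b+\Gamma)(a_1)-(b+\Gamma)(a_2). \tag{6}$$

Consider the linear subspace

$$V:=\{v\in\mathbb R^d:\ v^\top T(Z)\text{ is a.s. an affine function of }\phi(X)\}.$$

By Equation (6) and Fubini's theorem, there is an $a_2$ such that $\lambda(A)\in\lambda(a_2)+V$ a.s. Condition 2 forces $V=\mathbb R^d$. Hence $T(Z)=B\phi(X)+c'$ a.s., for a $d\times d$ matrix $B$ and a vector $c'$. If $v^\top B=0$, then $v^\top T(Z)$ is a.s. constant, so $v=0$ by Condition 1. Thus $B$ is invertible. $\square$

*Remark 3.2.* The shortest complete route we know from earlier work combines the argument of Ma & Collins (2018) with the linear system of Khemakhem et al. (2020) or Roeder et al. (2021). Here Equation (4) replaces the mixture over positions, the posterior and the cross-entropy representation. We form no marginal density and no density of $X$, so the change of variables disappears, along with all smoothness assumptions on $g_0$. The subspace $V$ replaces the choice of anchor points and the matrices built from them. It also avoids evaluating an almost-everywhere identity at prescribed points.

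*Remark 3.3.* The proof also covers infinitely many negatives. Replace the sums over $k$ in $\mathcal L$, $p_1$ and $q_1$ by integrals against $P_A$, and assume that both losses are finite. Then $\int q_1\,P_A(da_1)=1$ gives $\mathbb E[U]=1$, and Equation (5) gives $U=1$. Hence $s-s_0$ depends on $z$ alone, which is Equation (6).

### 3.2 The InfoIV Theorem

We now state Theorem 4.1 of the InfoIV paper in its own terms, writing out the hypotheses that its proof uses.

**Corollary 3.4.** *Let $Z\mid A$ follow Equation (1) with $d=d_Z$, and let $g_0$ be injective. Suppose that:*

1. *$T$ is differentiable with full-rank Jacobian on a set of positive probability.*
2. *There are points $u^0,\dots,u^d$, with each $\lambda(u^k)$ in the support of $\lambda(A)$, such that $\big(\lambda(u^1)-\lambda(u^0),\dots,\lambda(u^d)-\lambda(u^0)\big)$ is invertible.*
3. *The bilinear critic of $(\phi^*,W^*)$ attains the infimum of the loss over all functions of $(x,a)$.*

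*Then $\phi^*$ identifies $Z$.*

Each condition implies the corresponding condition of Theorem 3.1 (Section A.1). The wording differs from the printed statement in three places. In each place the original proof relies on the addition, and the statement fails if the addition is simply deleted.

**Rank of the Jacobian.** The printed statement asks only for differentiability, but the last step of its proof assumes full rank. If $T\equiv0$, then $W=0$ is optimal with any encoder, so differentiability alone is insufficient.

**Location of the points.** The original proof evaluates the optimality identity at the $u^k$, so the data must carry information about these points. Our support requirement holds whenever $u^k$ is an atom of $P_A$, or a point of its support at which $\lambda$ is continuous. Without it, the points could lie outside the range of $A$, and $Z$ could be independent of $A$.

**Universal approximation.** The printed statement attaches this property to the encoder. The first step of its proof attaches it to the critic, which it takes to be the unrestricted optimum. We examine this difference next.

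### 3.3 Capacity of the Critic

The next result determines when training delivers Condition 3 of Theorem 3.1. We model a universal encoder by letting $\phi$ range over all Borel maps.

**Proposition 3.5.** *Let $g_0$ be injective, and assume Conditions 1 and 2 of Theorem 3.1.*

1. *If $\psi$ and $b$ also range over all Borel maps, then minimizers of $\mathcal L$ exist, and all of them identify $Z$.*
2. *Some bilinear critic satisfies $\mathcal L(s)\le\mathcal L(s_0)$ if and only if there are constants $M,m,\gamma,\gamma_0$ with*
$$\lambda(A)=MA+m\quad\text{and}\quad\Gamma(A)=\gamma^\top\lambda(A)+\gamma_0\quad\text{a.s.} \tag{7}$$
*In that case minimizers over $(\phi,W)$ exist, and all of them identify $Z$.*

Under Condition 2, Equation (7) holds whenever the instrument takes exactly $d+1$ affinely independent values. It also holds when $A$ is uniform on a sphere and $Z$ is $A$ plus independent standard Gaussian noise. The use of a learned offset such as $b$ to absorb a normalizer appears in Matthes et al. (2023). Zhou & Klindt (2026) instead assume a constant normalizer in their generative model.

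When Equation (7) fails, a universal encoder need not suffice.

**Proposition 3.6.** *Let $A$ be uniform on $\{1,2,-3\}$, with $\lambda(1)=1$, $\lambda(2)=-1$ and $\lambda(-3)=0$. Let $Z\mid A\sim\mathcal N(\lambda(A),1)$ and $X=Z$. Then Conditions 1 and 2 of Corollary 3.4 hold with $T(z)=z$. For every $N\ge2$ and $\tau>0$, the bilinear loss has minimizers over $(\phi,W)$, and none of them identifies $Z$.*

Both propositions are proved in Section A.2.

## 4 Discussion and Conclusion

The identifiability theorem behind InfoIV follows from a ratio with mean one and a linear subspace. The argument applies to arbitrary instrument distributions and needs neither a factorial statistic nor smoothness.

We have proved the theorem with universal approximation understood as in its original proof. Under the encoder-only reading it is false, by Proposition 3.6. Learning an embedding and an offset for the instrument restores the guarantee for every nondegenerate conditional exponential family. Like the original, our result concerns exact minimizers of the population loss and noiseless mixing.

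## References

Anonymous. Contrastive learning recovers causal features for instrumental variable regression. Manuscript under double-blind review, n.d.

Ole Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

Adi Ben-Israel. The change-of-variables formula using matrix volume. *SIAM J. Matrix Anal. Appl.*, 21(1):300–312, 1999.

Sharut Gupta, Sanyam Kansal, Stefanie Jegelka, Phillip Isola, and Vikas Garg. Canonicalizing multimodal contrastive representation learning. arXiv:2602.17584, 2026.

Aapo Hyvärinen and Hiroshi Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

Aapo Hyvärinen, Hiroaki Sasaki, and Richard E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

Alexander S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

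Ilyes Khemakhem, Ricardo P. Monti, Diederik P. Kingma, and Aapo Hyvärinen. ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*, 2020.

Yuanfan Li, Xiyuan Wei, Tianbao Yang, and Yiming Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

Zhuang Ma and Michael Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*, 2018.

Stefan Matthes, Zhiwei Han, and Hao Shen. Towards a unified framework of contrastive learning for disentangled representations. *NeurIPS*, 2023.

Fabian A. Mikulasch and Friedemann Zenke. Predictive self-supervised learning provably identifies stochastic signals under nuisance. arXiv:2609.37789, 2026.

Ben Poole, Sherjil Ozair, Aaron van den Oord, Alexander A. Alemi, and George Tucker. On variational bounds of mutual information. *ICML*, 2019.

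Geoffrey Roeder, Luke Metz, and Diederik P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.

Evgenia Rusak, Patrik Reizinger, Attila Juhos, Oliver Bringmann, Roland S. Zimmermann, and Wieland Brendel. InfoNCE: Identifying the gap between theory and practice. arXiv:2407.00143, 2024.

Aaron van den Oord, Yazhe Li, and Oriol Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Junze Zhou and David Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

Roland S. Zimmermann, Yash Sharma, Steffen Schneider, Matthias Bethge, and Wieland Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

## Appendix

## A Theory

An injective Borel map between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2). We use this only to know that $g_0^{-1}$, extended by a constant off the image of $g_0$, is measurable.

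### A.1 Identifiability Proofs

*Proof of Corollary 3.4.* We check the three conditions of Theorem 3.1.

1. Suppose that $v^\top T(Z)=\kappa$ a.s. with $v\ne0$. By the rank assumption, there is an $i$ for which $\{z: v^\top T(z)=\kappa,\ \partial_i(v^\top T)(z)\ne0\}$ has positive Lebesgue measure. By Fubini's theorem, this set meets some line parallel to the $i$-th axis in an uncountable set. That intersection contains one of its own accumulation points. At this point $\partial_i(v^\top T)=0$, a contradiction.

2. If $v^\top\lambda(A)$ is a.s. constant, then $y\mapsto v^\top y$ is constant on the support of $\lambda(A)$. Hence $v$ is orthogonal to every $\lambda(u^k)-\lambda(u^0)$, and $v=0$.

3. The function $(x,a)\mapsto s_0(g_0^{-1}(x),a)$ is one of the competing critics, and its loss is $\mathcal L(s_0)$. $\square$

### A.2 Capacity Proofs

*Proof of Proposition 3.5.* Equation (5) holds for every critic of finite loss, so no critic has loss below $\mathcal L(s_0)$. If a class of critics of the form (3) attains this value, it therefore has minimizers, and Theorem 3.1 applies to all of them.

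For the first claim, the choice $\phi=T\circ g_0^{-1}$, $\psi=\lambda$, $b=-\Gamma$ gives $s=s_0$.

For the second claim, assume Equation (7), and take $\phi=T\circ g_0^{-1}-\gamma$ and $W=-\tau M$. For $P_A$-a.e. $a$,

$$s(z,a)=(T(z)-\gamma)^\top(\lambda(a)-m)=s_0(z,a)+\gamma_0-(T(z)-\gamma)^\top m.$$

A function of $z$ alone cancels in Equation (2), so $\mathcal L(s)=\mathcal L(s_0)$.

Conversely, let a bilinear critic satisfy $\mathcal L(s)\le\mathcal L(s_0)$. Theorem 3.1 gives $\phi(X)=RT(Z)+c$. Write $\Delta f=f(a_1)-f(a_2)$. For almost every $(a_1,a_2)$, Equation (6) becomes

$$T(Z)^\top(\Delta\lambda-R^\top\Delta\psi)=c^\top\Delta\psi+\Delta\Gamma\quad\text{a.s.}$$

Condition 1 gives $\Delta\lambda=R^\top\Delta\psi$, and then $\Delta\Gamma=-(R^{-1}c)^\top\Delta\lambda$. Fix an $a_2$ for which these identities hold for almost every $a_1$. Since $\psi$ is linear, Equation (7) follows. $\square$

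*Proof of Proposition 3.6.* Equation (1) holds with $T(z)=z$, $\Gamma=\lambda^2/2$, and $\mu$ the standard normal density. We have $T'=1$, and the atoms $u^0=1$, $u^1=2$ satisfy Condition 2.

A bilinear critic has the form $s(z,a)=\theta(z)a$, where $\theta=-W\phi/\tau$ ranges over all Borel functions. Its loss is $\mathbb E[F_Z(\theta(Z))]$, where

$$F_z(t):=\mathbb E\Big[\log\sum_{k=1}^N e^{t(A_k-A_1)}\ \Big|\ Z=z\Big].$$

This expectation is a finite sum of smooth, nonnegative, convex functions of $t$, with positive weights that are continuous in $z$. The terms with $A_2\ne A_1$ are strictly convex. Since $A_2-A_1$ takes both signs, $F_z(t)\to\infty$ as $t\to\pm\infty$. Hence $F_z$ has a unique minimizer $\theta^*(z)$.

The map $\theta^*$ is Borel, because $\{z:\theta^*(z)>t\}=\{z:F_z'(t)<0\}$ is open. Its loss is at most $\mathbb E[F_Z(0)]=\log N$. The minimizing pairs $(\phi,W)$ are thus exactly those with $\theta=\theta^*$ almost everywhere.

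Since $\mathbb E[A]=0$,

$$F_z'(0)=-\frac{N-1}{N}\,\mathbb E[A\mid Z=z].$$

By Bayes' rule, $\theta^*(z)$ therefore has the sign of

$$\sum_a a\,e^{z\lambda(a)-\lambda(a)^2/2}=e^{z-1/2}+2e^{-z-1/2}-3.$$

This expression is negative near $z=0$ and positive for large $|z|$. No affine function has that sign pattern. As $Z$ has a positive density on $\mathbb R$, no minimizing encoder is a.s. affine in $T(Z)=Z$. $\square$
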